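# Deterministic intervals for the Shapley–Shubik power index in weighted voting Markovian games

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a weighted voting game with $P$ players whose nonnegative weights and quota are hidden. An estimator may only ask whether a coalition wins. We prove that a deterministic algorithm approximates the Shapley–Shubik index of a given player within $\varepsilon$ using $\varepsilon^{-1}\operatorname{polylog}(P/\varepsilon)$ such queries. Up to the polylogarithmic factor, this is the square root of the cost of Monte Carlo sampling, and it is optimal when $P\ge 1+\log_2(1/\varepsilon)$. If only the marginal contributions of the player can be queried, the deterministic complexity at accuracy $c/P$, for a small constant $c$, is $P^2$ up to a logarithm. We also determine the number of value queries needed in weighted voting Markovian games with sufficiently many players, up to logarithmic factors and a constant in the accuracy. All the bounds count queries; computation is unrestricted.

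**Keywords** Shapley–Shubik power index · weighted voting game · query complexity · Markovian game

## 1 Introduction

The Shapley–Shubik index [18] measures the power of a voter by the probability of being pivotal in a random ordering. Its main application is to weighted voting games, where a coalition wins if its total weight reaches a quota.

Since Mann and Shapley [14], the usual way to approximate the index has been sampling. Bachrach *et al.* [3] showed that $O(\varepsilon^{-2})$ queries give a confidence interval of half-length $\varepsilon$ in any simple game. Later sampling bounds for weighted voting games have the same exponent [4, 19]. When the weights are known, deterministic approximate counting is available [9], but it does not apply to a rule that can only be queried.

Avrachenkov, Cottatellucci and Maggi [2] extended the intervals of [3] to Markovian games, where the game being played changes with the state of a Markov chain. They justified randomization by proving that, in general simple games, a deterministic algorithm needs $\Omega(2^P/\sqrt P)$ queries to reach accuracy $1/(2P)$. They pointed out that this theorem does not cover weighted voting games, and that no analogue was known to them.

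We supply the analogue, and its conclusion is the opposite one. For weighted voting games, $\varepsilon^{-1}\operatorname{polylog}(P/\varepsilon)$ queries on coalition values give an interval that contains the index *with certainty*. No regularity or integrality of the weights is assumed. At accuracy $1/(2P)$ the complexity is therefore $P$ up to logarithms. Both Hoeffding's bound and the standard deterministic bound from $\varepsilon$-nets [11] are at least of order $P^2$ there.

The proof has two parts. First, merging all but roughly $m$ players into roughly $m$ light blocks changes the relevant winning probability by about $1/m$, although it can move the weight of a typical coalition by a fraction $m^{-1/2}$ of the total. Second, with roughly $m$ queries one can either find such blocks or learn the game with error about $1/m$. The same procedure then learns the merged game. It uses coalitions that almost win as balances on which other coalitions are weighed.

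Several ingredients have earlier sources. The separation of heavy and light players underlies oceanic games [15] and the approximation of threshold functions [17]. Weighing by orthogonal designs goes back to Hotelling [12]. Our selection lemma is a derandomized median elimination in the manner of [8, 10], applied to comparisons of the "nuts and bolts" kind [1]. The first lower bound in Sect. 3 is a group testing argument, as in [6].

Sect. 2 gives the model and the background results. Sect. 3 proves the lower bounds and treats marginal queries. Sect. 4 proves the main theorem, and Sect. 5 applies it to Markovian games. The lemmas are proved in the appendices.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For a vector $a$ and a set $X$, we write $a(X)=\sum_{i\in X}a_i$, and $a_X$ is the vector equal to $a$ on $X$ and zero elsewhere. The norm $\|a\|_1$ is written $|a|$, and $[n]=\{1,\dots,n\}$.

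## 2 Markovian model and background results

A *threshold function* on $[n]$ is a function $f(X)=\mathbb I(w(X)\ge q)$ with real $q$ and real weights $w_i\ge0$. A *weighted voting game* is a game whose coalition values $v$ form a threshold function on $[P]$ with $v(\emptyset)=0$. We fix a player $j$, whose Shapley–Shubik index is $\mathrm{SS}_j$.

**Definition 1** A *value query* returns $v(X)$. A *marginal query* returns $v(X\cup\{j\})-v(X)$. A deterministic algorithm, which may be adaptive, has *accuracy* $\varepsilon$ if its output is within $\varepsilon$ of the index for every weighted voting game.

Value queries are those of [3], and marginal queries are those of [2, Definition 3]. Two value queries simulate a marginal query.

A *chain* is a point $U\in[0,1]^n$, and a random chain is uniform. For an interval $J$ put $X_J=\{i:U_i\in J\}$, and let $X_t=X_{[0,t]}$. Define
$$I(f)=\int_0^1\Pr(f(X_t)=1)\,dt .$$
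The corresponding random coalition has a uniform size in $\{0,\dots,n\}$ and is uniform given its size. Hence
$$\mathrm{SS}_j=I(f_1)-I(f_0),\qquad f_1(X)=v(X\cup\{j\}),\quad f_0(X)=v(X),\tag{1}$$
where $f_0,f_1$ are threshold functions on the other players.

In a *weighted voting Markovian game*, a weighted voting game is attached to each state of a finite Markov chain with state set $S$. By [2, Eq. (1)], its index is $\mathrm{SSM}_j=\sum_{s\in S}\sigma_s\mathrm{SS}^{(s)}_j$. Here $\sigma$ is the stationary distribution under the average criterion. Under the discounted criterion it is the discounted occupation measure, which we normalize to total mass one. The estimator knows $\sigma$.

Besides the inequalities of Hoeffding and Bernstein, we use three classical results.

**(B1) Relative deviations** [5, Theorem 5.1]. Suppose a class of events cuts at most $\Pi$ subsets out of any $2m$ points. With probability at least $1-\delta$ over $m$ independent samples, every event in the class has probability at most twice its empirical frequency plus $4\log(4\Pi/\delta)/m$.

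**(B2) Nets** [11]. For any probability measure, any class of VC dimension $d$ and $\varepsilon\le1/2$, some set of $O(d\varepsilon^{-1}\log(d/\varepsilon))$ points meets every member of measure at least $\varepsilon$.

**(B3) Smoothing** [16, Chaps. III and V]. If real random variables $Y,Y'$ have characteristic functions $\phi,\phi'$, then Esseen's smoothing and concentration inequalities give
$$\sup_q|\Pr(Y\ge q)-\Pr(Y'\ge q)|\le C\int_0^1\frac{|\phi-\phi'|}{\xi}\,d\xi+C\int_0^1|\phi|\,d\xi .$$

## 3 Complexity of deterministic algorithms

**Theorem 1** *Consider a deterministic algorithm with value queries and accuracy $\varepsilon$.*

*(i) If $k\ge1$ is an integer, $P\ge2k+1$ and $\varepsilon<1/(4k+4)$, it needs at least $k\log_2\frac{P-1}{2k}$ queries.*

*(ii) If $\varepsilon\le1/16$ and $P\ge1+\log_2(1/\varepsilon)$, it needs at least $c/(\varepsilon\log(1/\varepsilon))$ queries.*

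*Proof* Give $j$ a veto, so that $f_0=0$ and $\mathrm{SS}_j=I(f_1)$. Any threshold function $f_1$ arises in this way from a superadditive weighted voting game.

(i) Let $f_A(X)=\mathbb I(X\cap A\ne\emptyset)$, so that $I(f_A)=|A|/(|A|+1)$. The adversary answers so as to keep at least half of the $k$-sets $A$ that are still consistent. After fewer than the stated number of queries, more than $\binom{2k}k$ of them remain. Their union $B$ has at least $2k+1$ elements, and $f_B$ is also consistent. But $I(f_B)-I(f_A)\ge1/(2k+2)>2\varepsilon$.

(ii) Take the largest $k$ with $(2k+1)\binom{2k}k<1/(2\varepsilon)$. Then $2k\le\log_2(1/\varepsilon)$ and $\binom{2k}k\ge c/(\varepsilon k)$. Answer according to $\mathbb I(|X|>k)$ on $2k$ players, the others being null. Suppose a $k$-set $A$ of these players is never queried. The weights $1+\mathbb I(i\in A)/(2k)$ and the quota $k+1/2$ change the function only at $A$, and they change $I$ by more than $2\varepsilon$. ∎

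Marginal queries are less informative.

**Theorem 2** *For $\varepsilon\le1/2$, accuracy $\varepsilon$ is achieved deterministically with $O(P\varepsilon^{-1}\log(P/\varepsilon))$ marginal queries. If $k\ge1$ is an integer and $P\ge4k+1$, accuracy $1/(110k)$ requires more than $2k^2$ marginal queries.*

*Proof* The coalitions for which $j$ is critical form an intersection of two halfspaces. Symmetric differences of two such sets have VC dimension $O(P)$. By (B2), the answers on an $\varepsilon$-net determine the index within $\varepsilon$.

For the lower bound, use $4k$ players besides $j$ and answer $0$ to every query. This is consistent with $\mathrm{SS}_j=0$. After $2k^2$ queries, some size $s\in[2k,3k]$ has been queried fewer than $2k$ times. Choose $y\in\mathbb R^{4k}$ with $0<|y|\le1/8$, $\sum_iy_i=0$, and $y(X)=0$ for all queried sets of size $s$.

Two coordinates of $y$ differ. At least $3/8$ of the $s$-sets contain exactly one of them, and exchanging the two changes $y(X)$. After a possible change of sign, $y(X)>0$ for at least $3/32$ of the $s$-sets. Let $\eta$ be the least of these positive values.

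Take the weights $1+y_i$, the weight $1/2$ for $j$, and the quota $s+1/2+\eta$. Then $j$ is critical for $X$ exactly when $|X|=s$ and $y(X)>0$. This game is consistent with the answers, and its index is at least $3/(32(4k+1))>2/(110k)$. ∎

## 4 Deterministic static approach

The following is our main result.

**Theorem 3** *For every $P\ge2$ and $\varepsilon\in(0,1)$, there is a deterministic algorithm with accuracy $\varepsilon$ on all weighted voting games with $P$ players that makes at most $C\varepsilon^{-1}\log^C(2P/\varepsilon)$ value queries.*

By (1), it suffices to approximate $I(f)$ for a threshold function $f$ on $[n]$. Fix an integer $m$ with $4\le m\le\sqrt n$ and put $\ell=\lceil\log n\rceil$. The notation $\tilde O$ hides a fixed power of $\ell$. We assume that $n$ exceeds a sufficiently large absolute constant. All the ranks and levels below are $\tilde O(m)$, hence smaller than $n$. We shall reach error $\tilde O(1/m)$ with $\tilde O(m)$ queries.

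### 4.1 Scales, samples and merging

A small perturbation makes all the weights positive without changing $f$. For $\theta>0$ define
$$a^\theta_i=\min(1,w_i/\theta),\qquad \kappa_Z(\theta)=a^\theta(Z),\qquad\kappa=\kappa_{[n]} .$$
For $0<k<n$, let $\theta_k$ be the unique solution of $\kappa(\theta_k)=k$. The algorithm does not know these scales. The following facts are immediate.

- At most $k$ players have weight at least $\theta_k$.
- Both $\theta_k$ and $k\theta_k$ are nonincreasing in $k$.
- We have $w(Z)\ge\theta$ if and only if $\kappa_Z(\theta)\ge1$.

The *deficit* of a losing coalition $z$ is $d(z)=q-w(z)$.

The *grid* consists of the multiples of $1/n$ in $[0,1]$. For a positive grid point $\alpha$, put
$$\Delta_\alpha(a,U)=\max_{|J|\le\alpha}\big|a(X_J)-|J|\,a([n])\big|,$$
where $J$ ranges over the grid intervals. Given a list of vectors $\hat w_h$, a *form of order $k$* is a function
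$$F(U,t)=a(X_t)+\sum_h\lambda_h\hat w_h(X_t)+\beta t+\beta',$$
where $a$ has at most $k$ nonzero entries and all the coefficients are arbitrary reals.

**Lemma 1** *For any list of at most $2\ell$ vectors, there is a sample of $m$ chains with the following properties.*

*(a) For every $\alpha$, every $a\in[-1,1]^n$ with at most $k$ nonzero entries, and any $s$ chains of the sample,*
$$\sum_U\Delta_\alpha(a,U)\le C\sqrt{\alpha s\|a\|_2^2(k+s)\ell}+C(k+s)\ell .$$

*(b) Let $a\in[0,1]^n$ and $\rho=\lceil\ell^2/\alpha\rceil$. The average of $\Delta_\alpha(a,U)$ over any $\rho$ or more chains is at most $\alpha\max(|a|,\rho)/1000$. In particular, fewer than $\rho$ chains exceed this bound.*

*(c) Let $F,F'$ be forms of order $k$, let $J$ be a grid interval, and let $\gamma$ be a grid point with $J+2\gamma\subseteq[0,1]$. The event that $F(U,t)\ge0>F'(U,t+2\gamma)$ for some grid point $t\in J$ has probability at most twice its frequency in the sample plus $C(k+\ell)\ell/m$.*

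The properties hold for all vectors at once, so the sample can be fixed without any query. The proof is in Appendix A. For a fixed $a\in[-1,1]^n$ and a random chain, Bernstein's inequality also gives
$$\Delta_\alpha(a,U)\le C\sqrt{\alpha\|a\|_2^2\ell}+C\ell\quad\text{with probability at least }1-n^{-2}.\tag{2}$$

To *merge* a block of players is to replace it by one player carrying its total weight. A query to the merged function is a query to $f$.

**Lemma 2** *If $f'$ is obtained from $f$ by merging disjoint blocks, each of weight at most $\theta_m$, then $|I(f)-I(f')|\le C\ell^2/m$.*

The proof is in Appendix B.

### 4.2 Coalitions that almost win

We work on one window $[p,1.1p]$ at a time, where $p\in[1/m,1/2]$ is a multiple of $10/n$. Put
$$g=\lfloor1/(2p)\rfloor,\qquad r=\lceil\ell^2/(2p)\rceil\le2\ell^2g .$$
Thus $r$ is the number $\rho$ of Lemma 1(b) for $\alpha=2p$. Fix a *first sample*, given by Lemma 1 with the empty list.

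**Definition 2** A *$K$-batch* is a list of $b\in\{\ell^4g,\ell^5g\}$ losing coalitions $z$, attached to distinct chains of the first sample, such that $X_{0.7p}\subseteq z\subseteq X_{1.6p}$ and at least $b/100$ of them have deficit at most $\theta_K$.

We search for batches in *stages*. The search maintains a set $H$ of players, initially empty, and its complement $Q$. A stage has a size $b\in\{\ell^4g,\ell^5g\}$ and a parameter $u\in\{1.4p,1.6p\}$. It starts with at most two *base coalitions* on each chain, all lying between $X_{0.7p}$ and $X_u$.

Call a coalition $x$ between these two sets *sensitive* if
$$x^-=x\setminus(Q\setminus X_{0.7p})\ \text{ loses}\qquad\text{and}\qquad x^+=x\cup(Q\cap X_u)\ \text{ wins}.$$
An insensitive coalition remains so when $H$ grows, and we discard it once it is detected. If $x$ is sensitive, binary search between $x^-$ and $x^+$ finds a losing coalition $z$ and a *pivot* $i\in Q$ such that $z\cup\{i\}$ wins. We record $z$ and move $i$ to $H$.

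A *round* scans the chains and records one coalition from each chain that still has a sensitive base coalition. It is *complete*, and stops, when it has recorded $b$ coalitions. The stage ends with its first incomplete round. At that point fewer than $b$ chains have a sensitive base coalition. The stage costs $O(m)$ queries, plus $O(\ell)$ for each pivot.

**Lemma 3** *If the complete rounds of a stage contain $100K>0$ coalitions in total, then $\tilde O(K)$ queries suffice to find a round that is a $K$-batch.*

A batch allows us to isolate the heavy players and to weigh the others.

**Lemma 4** *Given a $K$-batch and an integer $k$ with $r\le k\le K/\ell^5$, one can find with $\tilde O(k)$ queries a set $G_k$ of $\tilde O(k)$ players and a partition of the others into $\tilde O(k)$ blocks, each of weight less than $\theta_k$.*

**Lemma 5** *Suppose we are given a $K$-batch, a number $k\le K$, a set $R$ of players each of weight less than $\theta_k$, and $M\subseteq R$. With $\tilde O(|M|+r)$ queries one can find a vector $\hat w$ supported on $M$ such that, for some real $\lambda$, the vector $\delta=w_M-\lambda\hat w$ satisfies*
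$$\|\delta\|_\infty\le\ell^2\theta_k,\qquad\|\delta\|_2\le\ell^2\theta_k/\sqrt p .$$

These lemmas are proved in Appendices C, D and E.

### 4.3 Learning on a window

To *locate* a chain is to determine $f(X_t)$ at all grid points. This takes $O(\ell)$ queries by binary search. The procedure for the window $[p,1.1p]$ is as follows.

1. Locate the chains of the first sample.
2. Run a stage with $b=\ell^5g$ and $u=1.4p$. The base coalitions of a chain are its last losing and its first winning $X_t$ among the grid points $t\in[0.9p,1.2p]$, when these exist. Let $100K_1$ be the number of coalitions in complete rounds, and let $H^1$ be the resulting set $H$. If $K_1=0$, stop.
3. Find a $K_1$-batch. With its members as base coalitions, run a second stage with $b=\ell^4g$ and $u=1.6p$, continuing from $H^1$. Define $K_2$ in the same way. Put $K=\max(K_1,K_2)$ and find a $K$-batch.
4. Apply Lemma 4 at the *levels* $h=r,2r,4r,\dots$ not exceeding $K/\ell^5$. Let $H_h=\bigcup_{h'\le h}G_{h'}$, and let $H^*$ be the union of $H$ and all the $H_h$. Put $M_h=H_{2h}\setminus H_h$, where $H_{2h}$ means $H^*$ at the last level. Apply Lemma 5 with $k=h$, $R=[n]\setminus H_h$ and $M=M_h$, obtaining $\hat w_h$.
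5. Take a *second sample* from Lemma 1 for the list $(\hat w_h)$, and locate its chains.

If the complete rounds of either stage reach $100\ell^7m$ coalitions, we *interrupt* the procedure. Lemmas 3 and 4, with $k=\ell^2m$, then partition the players into $\tilde O(m)$ singletons and blocks of weight at most $\theta_m$.

We have $|H^1|=\tilde O(K_1+r)$, $|H^*|=\tilde O(K+r)$ and $|M_h|=\tilde O(h)$. The total cost is therefore $\tilde O(m)$ in either case. If only $\tilde O(m)$ players are non-null, we may disable the interruption and keep this cost, since null players are never pivots.

**Proposition 1** *If the procedure ends without interruption, then any threshold function $f'$ consistent with its answers satisfies*
$$\int_p^{1.1p}\Pr\big(f(X_t)\ne f'(X_t)\big)\,dt=\tilde O(1/m).$$

*Proof* Fix a grid point $\gamma\in[1/m,p/10]$, and put
$$k=\lceil\ell^7/\gamma\rceil\ge r,\qquad\theta=\theta_k,\qquad\tau=\ell^6\theta .$$
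We use the first sample if $k>K_1$ and the second otherwise. This choice depends only on the answers. We construct a form $F$ of order $\tilde O(k)$ and a number $E$ with two properties, for the grid points $t\in[p,1.1p]$.

- **(P1)** With probability at least $1-1/n$, a random chain satisfies $|w(X_t)-q-F(U,t)|\le E$ for all $t$.
- **(P2)** On all but $\tilde O(k)$ chains of the sample, for all $t$, the inequality $F(U,t)\ge-E$ implies that $X_{t+\gamma}$ wins, and $F(U,t)<E$ implies that $X_{t-\gamma}$ loses.

By Lemma 1(b) with $a=a^\theta$ and $\alpha=\gamma$, all but $k$ chains of the sample satisfy
$$w(X_J)\ge3\tau\quad\text{for every grid interval }J\text{ of length }\gamma.\tag{3}$$

*Case $k>K_1$.* Let $Q'$ consist of the players outside $H^1$ of weight less than $\theta$, and let $W=w(Q')$. Only $\tilde O(k)$ players are outside $Q'$. Take
$$F(U,t)=w(X_t\setminus Q')+tW-q,\qquad E=\tau+pW/500 .$$
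Applied to $w_{Q'}/\theta$, inequality (2) gives (P1). Lemma 1(b) gives $\Delta_{2p}(w_{Q'},U)\le E$ on all but $r$ chains of the sample.

Discard these chains, those violating (3), and those having a sensitive base coalition at the end of Step 2. By monotonicity, on a remaining chain no $X_t$ with a grid point $t\in[0.9p,1.2p]$ is sensitive at the end of Step 2.

Suppose $F(U,t)\ge-E$. The coalition $X_{t+\gamma}^+$ contains the disjoint sets $X_t$, $X_{(t,t+\gamma]}$ and $Q'\cap X_{(1.2p,1.4p]}$. Hence
$$w(X_{t+\gamma}^+)\ge(q-2E)+3\tau+(pW/5-E)\ge q .$$
Since $X_{t+\gamma}$ is insensitive, it wins. Likewise, if $F(U,t)<E$, then removing $X_{(t-\gamma,t]}$ and $Q'\cap X_{(0.7p,0.9p]}$ from $X_t$ gives
$$w(X_{t-\gamma}^-)<(q+2E)-3\tau-(pW/5-E)\le q .$$
So $X_{t-\gamma}$ loses. This proves (P2).

*Case $k\le K_1$.* We first show that the players never found as pivots are negligible. At the end of Step 3, at least $\ell^5g/100-\ell^4g\ge r$ base coalitions are insensitive and have deficit at most $\theta_{K_1}\le\theta$. They are contained in $X_{1.4p}$, so on their chains
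$$w\big(Q\cap X_{(1.4p,1.6p]}\big)<\theta .$$
Lemma 1(b), applied to $a^\theta_Q$ with $\alpha=2p$, now forces $\kappa_Q(\theta)<r$. Let $Q'$ consist of the players outside $H^*$ of weight less than $\theta$. Then $w(Q')\le r\theta$.

By Lemma 5,
$$w=a+\sum_{h\ge k}\lambda_h\hat w_h+e,\qquad e=w_{Q'}+\sum_{h\ge k}\delta_h .$$
The vector $a$ is supported on $H^*\setminus\bigcup_{h\ge k}M_h$ and on the players of weight at least $\theta$. It has $\tilde O(k)$ nonzero entries. This also holds if there is no level $h\ge k$, because then $K=\tilde O(k)$. Take
$$F(U,t)=(w-e)(X_t)+t\,e([n])-q,\qquad E=\tau .$$
Applying (2) to $w_{Q'}/\theta$ and to each $\delta_h/(\ell^2\theta_h)$ gives (P1).

Suppose $s$ chains of the sample have $\Delta_{2p}(\delta_h,U)>\ell^4\theta$. By Lemma 1(a),
$$s\ell^4\theta\le C\ell^3(|M_h|+s)\theta_h .$$
Since $\theta_h/\theta\le k/h\le1$, this yields $s\le|M_h|k/h=\tilde O(k)$. Also $\Delta_{2p}(w_{Q'},U)\le\ell^2\theta$ on all but $r$ chains. Thus $\Delta_{2p}(e,U)\le\tau$ on all but $\tilde O(k)$ chains. Together with (3), this proves (P2).

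*Conclusion.* The procedure runs identically on $f'$, so $f'$ has its own $F'$ and $E'$ for the same sample and the same list. Consider the event that, for some grid points $t,t+2\gamma\in[p,1.1p]$,
$$F(U,t)+E\ge0>F'(U,t+2\gamma)-E' .$$
On a chain of the sample where (P2) holds for both functions, this event would give $f(X_{t+\gamma})=1$ and $f'(X_{t+\gamma})=0$. That is impossible, because the chain has been located. By Lemma 1(c), the event has probability $\tilde O(k/m)$.

Let $T$ be the length of the interval $\{t\in[p,1.1p]:f(X_t)=1,\ f'(X_t)=0\}$ on a random chain. If $T>3\gamma$ and the bounds in (P1) hold for both functions, the event occurs. Hence
$$\Pr(T>3\gamma)=\tilde O\big(1/(\gamma m)\big).$$
Since $T\le p/10$, integration over $\gamma$ gives $\mathbb E\,T=\tilde O(1/m)$. Exchanging $f$ and $f'$ completes the proof. ∎

### 4.4 Proof of Theorem 3

Cover $[C/m,1/2]$ by $O(\ell)$ windows. Run the procedure on each of them, both for $f$ and for the dual function $1-f([n]\setminus X)$. The dual has the same weights and accounts for the times $t\ge1/2$.

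If no run is interrupted, output $I(f')$ for any threshold function $f'$ consistent with all the answers. By Proposition 1, the error is $\tilde O(1/m)$.

If a run is interrupted, merge the blocks that it returns. By Lemma 2, this changes $I$ by $\tilde O(1/m)$. Only $\tilde O(m)$ players remain. Add null players to restore their number to $n$, and repeat everything with the interruption disabled.

We have obtained error at most $\ell^C/m$ with at most $\ell^Cm$ queries. Let $n_0$ be a large absolute constant. Add null players so that $n=\max(P,\lceil\varepsilon^{-3}\rceil,n_0)$, and take $m=\lceil2\ell^C/\varepsilon\rceil\le\sqrt n$. Applying the algorithm to both functions in (1) proves the theorem. ∎

## 5 Deterministic dynamic approach

For $\varepsilon\in(0,1)$, define $\lambda$ and $L_\sigma(\varepsilon)$ by
$$\sum_{s\in S}\min\big(\sigma_s,\sqrt{\sigma_s/\lambda}\big)=\varepsilon,\qquad L_\sigma(\varepsilon)=\lambda\varepsilon .$$
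Then $1<\lambda\le|S|/\varepsilon^2$. For all sufficiently small $\varepsilon$, we have $L_\sigma(\varepsilon)=(\sum_s\sqrt{\sigma_s})^2/\varepsilon$.

**Theorem 4** *In weighted voting Markovian games, a deterministic algorithm approximates $\mathrm{SSM}_j$ within $\varepsilon$ using at most $CL_\sigma(\varepsilon)\log^C(2P\lambda)$ value queries to the stage games. If $P\ge4\sqrt\lambda+5$, accuracy $\varepsilon/32$ requires at least $L_\sigma(\varepsilon)/4$ such queries.*

*Proof* Ignore the states with $\lambda\sigma_s\le1$. In the others, apply Theorem 3 with accuracy $(\lambda\sigma_s)^{-1/2}$. The total error is at most $\varepsilon$. The sum of $\sqrt{\lambda\sigma_s}$ over these states is at most $\lambda\varepsilon$.

For the lower bound, run the adversary of Theorem 1(i) in each state with $\sigma_s>0$, taking $k_s=\lceil\sqrt{\lambda\sigma_s}\rceil$. Suppose state $s$ receives $N_s$ queries, and let $N=\sum_sN_s$. If $N_s<k_s$, two consistent games in that state have indices at least $1/(4k_s)$ apart. So two consistent Markovian games have indices at a distance of at least
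$$\sum_s\frac{\sigma_s}{4k_s}\Big(1-\frac{N_s}{k_s}\Big)\ge\frac\varepsilon8-\frac N{4\lambda}.$$
This exceeds $\varepsilon/16$ when $N<\lambda\varepsilon/4$. ∎

*Remark 1* The algorithm also works under the dynamic assumption of [2], where only the game in the current state can be queried. In each state, run it with accuracies $1/2,1/4,\dots$, resuming at every visit. Consider an irreducible chain under the average criterion, with one query per step. By the ergodic theorem, the interval after $N$ steps has half-length $O(|S|N^{-1}\log^C(PN))$ for all large $N$, almost surely. It contains the index at all times. The corresponding confidence interval in [2, Theorem 4] has length of order $N^{-1/2}$.

## 6 Conclusions

Up to polylogarithmic factors, the deterministic cost of approximating one Shapley–Shubik index of a weighted voting game by value queries is $1/\varepsilon$, provided that $P\ge1+\log_2(1/\varepsilon)$. Theorem 1(i) shows that some logarithmic dependence on $P$ is unavoidable. Table 1 compares the models at the scale of accuracy studied in [2].

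| Games | Queries | Deterministic complexity |
|---|---|---|
| Simple | Marginal | $\Omega(2^P/\sqrt P)$, by [2] |
| Weighted voting | Marginal | $P^2$ up to a logarithm (Theorem 2) |
| Weighted voting | Value | $P$ up to logarithms (Theorems 1 and 3) |

**Table 1** Complexity at accuracy $c/P$, for a sufficiently small constant $c$.

The power of the logarithm in Theorem 3 is large, and we make no claim about running time. We also leave open the exact complexity of marginal queries when $P$ is much larger than $1/\varepsilon$.

## A Proof of Lemma 1

Draw $m$ independent random chains.

(a) Round $a$ toward zero to multiples of $1/n$. This changes each $\Delta_\alpha$ by at most $1$. There are $e^{O((k+s)\ell)}$ ways to choose the rounded vector, the $s$ chains, and an interval and a sign for each chain. For each choice, the signed sum of deviations is a sum of independent centered terms bounded by $1$, with total variance at most $\alpha s\|a\|_2^2$. Bernstein's inequality and a union bound, also over $k,s,\alpha$, give (a) with probability at least $3/4$.

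(b) Let $a$ be the indicator of at most $\rho$ players. By (a), the average over any $\rho$ chains is at most $C\sqrt{\alpha\rho\ell}+C\ell\le\alpha\rho/1000$. Every $a\in[0,1]^n$ with $|a|\le\rho$ is a convex combination of such indicators, and $\Delta_\alpha$ is a seminorm in $a$. Larger $|a|$ follows by scaling, and more chains by averaging.

(c) Fix the support of the sparse part. A form is then linear in at most $k+2\ell+2$ parameters. On $2m$ chains it is evaluated at $2m(n+1)$ points. The usual count of sign patterns of linear functions shows that the events cut out $e^{O((k+\ell)\ell)}$ subsets, including the choices of supports, $J$ and $\gamma$. Apply (B1) with $\delta=1/(4n)$ for each $k\le n$. ∎

## B Proof of Lemma 2

Normalize $\theta_m=1$. Put $z_i=1-e^{\mathrm i\xi w_i}$ and $\psi(\xi)=\sum_iz_i$. For uniform $t$, the characteristic function of $w(X_t)$ is
$$\phi(\xi)=\int_0^1\prod_i(1-tz_i)\,dt .$$
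Primes refer to the merged weights. Merging does not change $\kappa(\theta)$ for $\theta\ge1$. The merged blocks satisfy $\sum_Bw(B)^2\le\sum_Bw(B)\le m$. Throughout, $0<\xi\le1$.

*Pointwise bounds.* Move the path of integration to $t=u+\mathrm i\varsigma\nu$, where $u\in[0,1]$, $\nu=u(1-u)$ and $\varsigma=\pm1$. Since $|z_i|^2=2\operatorname{Re}z_i$,
$$|1-tz_i|^2=1-2(\nu-\nu^2)\operatorname{Re}z_i+2\varsigma\nu\operatorname{Im}z_i .$$
Thus $|1-tz_i|\le e^{-\nu\chi(z_i)}$, where $\chi(z)=\frac34\operatorname{Re}z-\varsigma\operatorname{Im}z$. Choose $\varsigma$ so that $\chi(\psi)\ge\frac34|\psi|$. Then
$$|\phi|\le C/(1+|\psi|),\tag{4}$$
and the same holds with primes.

For a block $B$, let $z_B=1-e^{\mathrm i\xi w(B)}$. We have $|z_B-\sum_{i\in B}z_i|\le\xi^2w(B)^2$. The polynomial $\prod_{i\in B}(1-tz_i)-(1-tz_B)$ is $O(\xi^2w(B)^2)$ on $|t|=2$, and it vanishes at $0$ and $1$. By the maximum principle, it is $O(\nu\xi^2w(B)^2)$ on our path.

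Merge the blocks one at a time. At each step, the $z$'s of the other factors sum to within $\xi^2m+1$ of $\psi$. As $|\chi(z)|\le\frac54|z|$,
$$|\phi-\phi'|\le C\xi^2m\int_0^1\nu\exp\Big(-\tfrac34\nu|\psi|+\tfrac54\nu(\xi^2m+1)\Big)du .$$
We deduce that
$$|\phi-\phi'|\le C\xi^2m\big[(1+|\psi|)^{-2}+(1+|\psi'|)^{-2}\big].\tag{5}$$
Indeed, (5) follows from the integral if $|\psi|\ge4(\xi^2m+1)$ or $\xi^2m\le1$. Otherwise $1+|\psi|$ and $1+|\psi'|$ are at most $10\xi^2m$, and (5) follows from (4).

*The set where $\psi$ is small.* Let $N_s$ be the compound Poisson process that makes a jump $w_i$ at rate one for each $i$. Its characteristic function is $e^{-s\psi}$. By Wald's identity with the jumps truncated at $\theta$, it spends expected time at most $2/\kappa(\theta)$ in any interval of length $\theta$. Hence, for $x,\lambda>0$,
$$\int_{\mathbb R}\Big(1-\frac{|\xi|}{2x}\Big)_+\operatorname{Re}\frac1{\lambda+\psi}\,d\xi=\int_0^\infty e^{-\lambda s}\,\mathbb E\,\frac{2\sin^2(xN_s)}{xN_s^2}\,ds\le\frac{Cx}{\kappa(1/x)} .$$
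The real part is nonnegative, and it is at least $1/(4\lambda)$ where $|\psi|\le\lambda$. So, for $x\le1$,
$$\big|\{\xi\in[0,x]:|\psi|\le\lambda\}\big|\le Cx\lambda/\kappa(1/x).\tag{6}$$
Since $|\psi|\le2n$, inequalities (4) and (6) give
$$\int_0^x|\phi|\,d\xi\le Cx\ell/\kappa(1/x).\tag{7}$$
Both bounds also hold with primes.

*Integration.* Fix $x\le1$. Let $k$ be the number of weights exceeding $1/x$, and let $W$ be the sum of the others. These quantities are unchanged by merging. We have $\kappa(1/x)=k+xW$ and $k+W\ge m$. We claim that
$$\int_{x/2}^x\frac{|\phi-\phi'|}\xi\,d\xi\le C\ell/m.\tag{8}$$

If $k\ge m/2$, this follows from (7). Otherwise $W\ge m/2$. For $\xi\in[x/2,x]$, the small weights contribute at least $xW/4$ to $-\operatorname{Im}\psi$. The large ones contribute at most $\sqrt{2k\operatorname{Re}\psi}$ in absolute value. Therefore $|\psi|+\sqrt{2k|\psi|}\ge xW/4$, which gives
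$$|\psi|\ge\lambda_0:=c(xW)^2/\kappa(1/x).$$
Summing (6) over the dyadic multiples of $\lambda_0$, we obtain
$$\int_{x/2}^x|\psi|^{-2}d\xi\le\frac{Cx}{\kappa(1/x)\lambda_0}\le\frac C{xm^2}.$$
The same holds for $\psi'$, so (5) yields (8).

By (5), the range $\xi\le1/m$ contributes $O(1/m)$ to the first integral in (B3). The rest is covered by $O(\ell)$ intervals of the form (8). The second integral in (B3) is $O(\ell/m)$ by (7). ∎

## C Proof of Lemma 3

We use the following selection procedure here and in Appendix D.

**Lemma 6** *An unknown binary matrix with $N\le n^2$ rows belongs to a known family of at most $2^D$ matrices. Let $\beta$ be the average of its $\lceil N/\ell\rceil$ largest row means. A deterministic algorithm reads $\tilde O(D+N)$ entries and finds a row with mean at least $\beta-0.01$.*

*Proof* When $N'$ rows remain, read $\lceil\ell^7(D+N)/N'\rceil$ random entries in each. Keep the $\lceil N'/\ell\rceil$ rows with the largest empirical means. One row remains after $O(\ell)$ steps.

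By Hoeffding's inequality and a union bound over signs, the average absolute error at a step exceeds $\ell^{-3}$ with probability at most $2^Ne^{-2\ell(D+N)}$. If it does not, the average mean of the kept rows is within $2\ell^{-2}$ of that of the best equally large set. In particular, it is at least the previous average minus $2\ell^{-2}$. The total loss from $\beta$ is $O(1/\ell)$.

The failure probability is below $2^{-D}$, so one choice of the random bits works for the whole family. ∎

We now prove Lemma 3. Let the rows be the complete rounds. The entries of a row are the values $f(z\cup\{i\})$, where $z$ belongs to the round and $i$ is any of the $100K$ distinct pivots of the complete rounds. The matrix is determined by the ordering of the deficits and the pivot weights, so $D=\tilde O(K)$.

Split the pivots into a heavier and a lighter half. By Lemma 1(b), on all but $r$ chains, $X_{1.6p}$ contains at most $81\%$ of the heavier half. If the pivot of $z$ is in the lighter half, every heavier pivot outside $z$ makes $z$ win. Each chain occurs at most once in a round, and $r/b\le2/\ell^2$. Hence the mean of the matrix is at least $0.04$.

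Lemma 6 finds a round with mean at least $0.03$. At least $1\%$ of its coalitions $z$ are made winning by at least $K$ different pivots. These pivots have weight at least $d(z)$, so $\kappa(d(z))\ge K$ and $d(z)\le\theta_K$. ∎

## D Proof of Lemma 4

*Test families.* For each integer $h\in[\ell^2,n]$, there is a family $\mathcal Y_h$ of $\ell h$ sets with the following properties, for all weights, all $Z$ and all $\theta$.

- **(T1)** If $\kappa_Z(\theta)\le h/\ell^3$, then $w(Y\cap Z)<\theta$ for all but a fraction $2/\ell$ of the $Y\in\mathcal Y_h$.
- **(T2)** If $\kappa_Z(\theta)\ge h$, then $w(Y\cap Z)\ge\theta$ for all but a fraction $1/\ell$.

To see this, include each player in each set with probability $\ell^2/h$. With positive probability, every player lies in at most $2\ell^3$ sets, and any $h$ players have at least $h$ incidences with any $h$ sets. The first fact and Markov's inequality give (T1). For (T2), the vector $a^\theta_Z$ dominates a convex combination of indicators of $h$ players. So fewer than $h$ sets have $a^\theta_Z(Y)<1$.

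*Groups.* Put $k_1=\ell^5k$, $k_2=\ell^{10}k$ and $h=\lceil p\ell^9k\rceil$. Divide the batch into $b/g$ groups of $g$ coalitions. For a group, let $Z$ be the set of players lying in none of its sets $X_{1.6p}$. The *candidates* of the group are the coalitions $z\setminus Y$, with $z$ in the group and $Y\in\mathcal Y_h$. There are $\tilde O(k)$ of them. They lose and are disjoint from $Z$.

The *score* of a candidate with deficit $d$ is the fraction of pairs $(Y_1,Y_2)\in\mathcal Y_{\ell^3k}\times\mathcal Y_{\ell^{13}k}$ such that
$$w(Y_2\cap Z)<d\le w(Y_1\cap Z).$$
Each inequality is decided by one query. All the outcomes are determined by the ordering of $\tilde O(k)$ numbers.

In each group, select a candidate by Lemma 6 and compute its exact score. This costs $\tilde O(k)$ queries, since the score is a product of two fractions. Call the group *successful* if this score is at least $1/2$.

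*Cutting.* In a successful group, (T1) and (T2) show that the deficit $d$ of the selected candidate satisfies
$$k<\kappa_Z(d)<\ell^{13}k .$$
In particular $d<\theta_k$. Order $Z$, and find by binary search the longest initial segment whose addition leaves the candidate losing. Make this segment a block, put the next player in $G_k$, and repeat on the rest of $Z$ with the same candidate.

Each block has weight less than $d$. Together with the following player it has weight at least $d$. So there are at most $\kappa_Z(d)+1$ repetitions.

*Many groups succeed.* By Lemma 1(b), all but $2r$ coalitions $z$ of the batch satisfy
$$\kappa_z(\theta_{k_1})\le1.61pk_1\le h/\ell^3,\qquad\kappa_z(\theta_{k_2})\ge0.69pk_2\ge h .$$
Call $z$ *good* if, in addition, $d(z)\le\theta_K\le\theta_{k_1}$. At least $b/150$ coalitions are good. Hence in at least a fraction $1/300$ of the groups, at least a fraction $1/300$ of the members are good. By (T1) and (T2), all but a fraction $3/\ell$ of the candidates coming from a good $z$ have deficit in $[\theta_{k_2},2\theta_{k_1}]$.

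Next, $1.6pg\le0.8$. If a group has $\kappa_Z(\theta_{k_1})<k_1/10$, the average of $\Delta_{2p}(a^{\theta_{k_1}},U)$ over its chains therefore exceeds $0.1k_1/g\ge0.2pk_1$. By Lemma 1(b), fewer than $r/g\le2\ell^2$ groups are of this kind.

In any other group, a deficit $d\in[\theta_{k_2},2\theta_{k_1}]$ satisfies $k_1/20\le\kappa_Z(d)\le k_2$. Its score is then at least $1-3/\ell$. By Lemma 6, at least $\ell^4/400$ groups succeed.

*Few players are left.* Let $A$ be the set of players belonging to $Z$ in no successful group. Over the chains of the successful groups, the average of $\Delta_{2p}$ for the indicator of $A$ is at least $0.2|A|/g\ge0.4p|A|$. There are at least $r$ such chains, so Lemma 1(b) gives $|A|<r$.

Add $A$ to $G_k$. Assign each player outside $G_k$ to the first block that contains it. ∎

## E Proof of Lemma 5

Write $\theta=\theta_k$ and $W=w(R)$. If $W<r\theta$, the conclusion holds with $\lambda=0$ for any output, because $\|w_M\|_2^2\le r\theta^2$. We may therefore assume $W\ge r\theta$. The procedure outputs zero if it exceeds its budget or a step cannot be carried out.

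*A balance.* Order $R$. For each $z$ in the batch, find the longest initial segment $A_z$ of $R$ such that $(z\setminus R)\cup A_z$ loses. Then
$$w(z\cap R)-\theta\le w(A_z)<w(z\cap R)+d(z).$$
By Lemma 1(b), $0.69pW\le w(z\cap R)\le1.61pW$ with fewer than $r$ exceptions. Thus fewer than $r$ segments have weight below $pW/3$. Since $b/100$ coalitions have deficit at most $\theta$, at least $r$ segments have weight at most $0.81W$.

Choose the $z$ with the $r$th shortest segment $A$, and put $y=(z\setminus R)\cup A$. Both $A$ and $R\setminus A$ have weight at least $pW/3$, and $0<d(y)\le\theta$. For $B\subseteq A$ and $B'\subseteq R\setminus A$, the query $(y\setminus B)\cup B'$ decides whether $w(B')-w(B)\ge d(y)$. It compares the two weights with error at most $\theta$.

*A ruler.* Compare $A$ with $R\setminus A$. Call the side reported lighter the *ruler*, and let $\omega\ge pW/3$ be its weight. By binary searches, cut the other side into consecutive pieces of weight $\omega+O(\theta)$, followed by a possibly lighter remainder. Since $\omega\ge\ell^2\theta/6$, there are $O(1/p)$ pieces. Call these pieces and the ruler *cells*.

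For any subset $B$ of a cell, we can find an initial segment of the ruler with weight $w(B)+O(\theta)$. If $B$ is on the other side, one binary search suffices. If $B$ is in the ruler, pass through an initial segment of the first piece. By comparing the lengths of the resulting segments, we can compare any two such subsets with error $O(\theta)$.

We can now split any interval of the ruler into two intervals whose weights differ by $O(\theta)$. It suffices to find, by binary search, two adjacent cut positions with opposite comparison outcomes.

Given an initial segment, bisect the ruler $\lceil\log_2n\rceil$ times, always continuing in the half that contains the endpoint of the segment. After $s$ bisections the current interval has weight $2^{-s}\omega+O(\theta)$, and $\omega\le n\theta$. Adding up the discarded left halves gives a known number $\mu(B)$ with
$$|w(B)-\mu(B)\,\omega|\le C\ell\theta .$$
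This weighing takes $\tilde O(1)$ queries.

*An orthogonal design.* Suppose a cell contains $N\ge1$ players of $M$. Take a Hadamard matrix whose order is the least power of two that is at least $N$, and pad the weights of these players with zeros. Two weighings measure the product of each row with the weight vector, in units of $\omega$, with absolute error $O(\ell\theta)$. By orthogonality, inverting the matrix recovers the weights with Euclidean error $O(\ell\theta)$.

Do this in every cell and take $\lambda=\omega$. Then $\|\delta\|_\infty\le C\ell\theta$ and $\|\delta\|_2\le C\ell\theta/\sqrt p$. The total cost is $\tilde O(|M|+r)$. ∎
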